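# MONTE CARLO APPROXIMATIONS IN BAYESIAN DECISION THEORY: WHICH BAYESIAN ACTIONS ARE LIMIT POINTS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the Bayesian action is not unique, consistency theorems say only that each limit point of the Monte Carlo approximation is some Bayesian action. We show that the limit points are governed by the faces of the convex set spanned by the loss functions of the Bayesian actions. The action space is a compact subset of $\mathbf R^p$, and the weighted loss is Lipschitz in the action, with a square integrable bound and Lipschitz constant.

Almost surely every extreme point is a limit point. If the posterior expected loss grows at least like a power of the distance from the Bayesian actions, every limit point lies in the closure of the faces of dimension at most two. Both bounds are attained. For weaker growth and uniformly smooth weighted losses, a logarithmic integral gives the sharp dimension.

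Suppose instead that randomized actions are allowed and that the minimization at sample size $m$ has tolerance $\varepsilon_m$, with $m\varepsilon_m\to\infty$ and $m^{1/2}\varepsilon_m$ nonincreasing. Under power growth, the limit set then equals the closure of the faces of dimension at most $k$, where $k\ge2$ is the least integer for which $\sum m^{-1}(m^{1/2}\varepsilon_m)^{k-1}$ converges.

*Keywords:* almost sure limit set; Bayesian action; face of a convex set; integral test; sample average approximation.

## 1. Introduction

A posterior expected loss can seldom be minimized in closed form, and a standard remedy is to minimize a simulated version of it. The same procedure is called sample average approximation in stochastic programming and M-estimation in statistics. If the minimizer is unique, the procedure converges to it under mild conditions. Symmetries and flat directions, however, produce many minimizers, and one would like to know which of them the procedure finds.

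We use the notation of Shao (1988). Let $l_x(\theta)$ be the likelihood, $\Pi$ the prior and $P_x$ the posterior of a Euclidean parameter $\theta\in\Theta$. Let $L(\theta,a)\ge0$ be the loss of an action $a\in\mathcal A\subset\mathbf R^p$. The posterior expected loss is proportional to
$$\rho(a)=\int L(\theta,a)l_x(\theta)\,d\Pi(\theta).$$
Write $\rho^*$ for its minimum and $\mathcal A^*$ for the set of minimizers, the Bayesian actions. Draw an i.i.d. sequence $\omega=(\theta_1,\theta_2,\ldots)$ from a distribution $H$ dominating $\Pi$, and put
$$\rho_m(a)=\frac1m\sum_{i=1}^mL(\theta_i,a)w(\theta_i),\qquad w=l_x\frac{d\Pi}{dH}.$$
Let $a_m$ be a minimizer of $\rho_m$, and let $\mathcal A_\omega$ be the set of limit points of $\{a_m\}$. For two large classes of non-convex losses, Shao (1988) proved that
$$\mathcal A_\omega\subset\mathcal A^*\quad\text{for almost all }\omega. \tag{1.1}$$

Inclusions of this type are known in great generality; see Dupačová and Wets (1988), Schötz (2022), and Evans and Jaffe (2024). Almost sure rates were obtained by Banholzer, Fliege and Werner (2022) and Nguyen, Westerhout and Guo (2026).

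Less is known about the left side of (1.1). For piecewise linear convex losses and finitely supported distributions, Shapiro and Homem-de-Mello (2000) showed that the minimizers of $\rho_m$ eventually form a face of $\mathcal A^*$. For Fréchet means, Blanchard and Jaffe (2025) found that a tolerance of order $(m^{-1}\log\log m)^{1/2}$ is critical for almost sure Hausdorff convergence of the set of approximate minimizers to $\mathcal A^*$. We know of no general description of the limit set for small tolerances.

Let $\mathcal R$ be the convex set of loss functions $\int L(\cdot,a)\,d\mu(a)$, where $\mu$ is a distribution on $\mathcal A^*$. Let $\mathcal R_k$ be the closure of the union of its faces of dimension at most $k$. In distribution, $a_m$ behaves like the maximizer of a Gaussian process on $\mathcal A^*$, and such a maximizer is essentially unique (Kim and Pollard, 1990). This suggests that the limit set is $\mathcal R_0$, the closure of the extreme points. That is false in general.

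Identifying each action with its loss function, we prove the following under the Lipschitz condition (M) of Section 2.

(i) Every point of $\mathcal R_0$ is a limit point of $\{a_m\}$. Under power growth of $\rho-\rho^*$, all limit points lie in $\mathcal R_2$ (Theorem 1).

(ii) Suppose that $\rho(a)-\rho^*\ge\phi(\operatorname{dist}(a,\mathcal A^*))$ and that the weighted loss is uniformly smooth. For $k\ge2$, all limit points lie in $\mathcal R_k$ if $\int_0^1s^{k-2}|\log\phi(s)|\,ds<\infty$. For convex $\phi(s)\le s^2/2$ this test is sharp. Moreover, on a polytope every closed set between the two bounds occurs as a limit set (Theorem 2).

(iii) If randomized actions and a tolerance $\varepsilon_m$ as in the abstract are allowed, then under power growth the limit set is exactly $\mathcal R_k$ (Theorem 3). In particular,
$$k=2\ \text{ for }\ \varepsilon_m=m^{-\gamma},\ \tfrac12<\gamma<1;\qquad k=2+\lfloor\alpha\rfloor\ \text{ for }\ \varepsilon_m=m^{-1/2}(\log m)^{-1/\alpha}.$$

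For example, there is a convex analytic loss with quadratic growth whose Bayesian actions form a ten-dimensional cube, and for which $\mathcal A_\omega$ is precisely the union of the two-dimensional faces. Theorem 4 gives the analogue of (iii) for ridge-penalized convex problems. Theorem 5 treats nonrandomized actions without convexity, for logarithmic tolerances and bounded Lipschitz constants.

The number two comes from the recurrence of planar random walk. For a linear loss on a ball, (iii) reduces to the test of Dvoretzky and Erdős (1951), and our block arguments are of the kind used for that test. The difficulty in general is that $\mathcal R$ may have infinite dimension and uncountably many faces, while the summands need not have densities. Lemmas 4 and 6 deal with this.

Throughout, $x$ is fixed and $\mathcal A$ is compact. If $\mathcal A$ is unbounded and the hypotheses of Theorem 1 or 2 of Shao (1988) hold, then $a_m$ eventually stays in a fixed compact neighborhood of $\mathcal A^*$, to which our Theorem 1 can be applied. The letters $c$ and $C$ denote positive constants that do not depend on the sample size.

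## 2. Preliminaries

A randomized action is a probability measure $\mu$ on $\mathcal A$. These measures form a weakly compact set $\mathcal P$, and $\mathcal P^*$ denotes those carried by $\mathcal A^*$. For $g\in C(\mathcal A)$, write $g(\mu)=\int g\,d\mu$, $\|g\|$ for the supremum norm, and $[g]_\beta$ for the Hölder seminorm of order $\beta\le1$. Put $X(\theta,a)=L(\theta,a)w(\theta)$.

**Condition (M).** There is a function $B$ with $\int B^2dH<\infty$ such that
$$|X(\theta,a)|\le B(\theta),\qquad |X(\theta,a)-X(\theta,b)|\le B(\theta)|a-b|.$$

Under (M), $\Phi(\mu)=X(\cdot,\mu)$ is a continuous affine map from $\mathcal P$ into $L^2(H)$. We realize $\mathcal R$ as the compact convex set $\Phi(\mathcal P^*)$. Two actions have the same image exactly when their losses agree $P_x$-almost everywhere. Thus, up to an affine homeomorphism, $\mathcal R$ does not depend on $H$.

For $y\in\mathcal R$, the set
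$$D(y)=\{v:\ y\pm tv\in\mathcal R\text{ for some }t>0\}$$
is a linear space. Its dimension $d(y)$ is that of the smallest face containing $y$. The *closed $k$-skeleton* is
$$\mathcal R_k=\text{closure of }\{y\in\mathcal R:d(y)\le k\},\qquad \mathcal R_\infty=\mathcal R.$$
The same notation is used for other compact convex sets.

Let
$$\Delta=\rho-\rho^*,\qquad Y(\theta,a)=\rho(a)-X(\theta,a),\qquad Y_i=Y(\theta_i,\cdot),\qquad S_m=\sum_{i=1}^mY_i.$$
Call $\mu$ an *$r$-maximizer* of $g$ if $g(\mu)\ge\max g-r$. Call it *$\varepsilon_m$-optimal* if $\rho_m(\mu)\le\min\rho_m+\varepsilon_m$, that is, if it is an $m\varepsilon_m$-maximizer of $S_m-m\Delta$. Let $\mathcal L_\omega$ be the set of all limit points of sequences $\Phi(\mu_m)$ with $\mu_m$ $\varepsilon_m$-optimal. This set is closed. We write $\eta_m=m^{1/2}\varepsilon_m$.

Upper bounds for the limit set require some growth of $\Delta$. Let $k\ge2$ be an integer.

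**Condition (G$_k$).** There is a continuous, strictly increasing function $\phi$ with $\phi(0)=0$ such that
$$\Delta(a)\ge\phi(\operatorname{dist}(a,\mathcal A^*)), \tag{2.1}$$
and one of the following holds.

(1) For some $\delta\in(0,1)$, $\int_0^1s^{k-2-\delta}|\log\phi(s)|\,ds<\infty$.

(2) This integral is finite with $\delta=0$, and $Y(\theta,\cdot)$ extends, measurably in $\theta$, to a $C^2$ function on an open ball containing $\mathcal A$, with $C^2$ norm bounded in $\theta$.

By *power growth* we mean (2.1) with $\phi(s)=cs^\kappa$ for some $\kappa>0$. It implies (G$_k$) for every $k\ge2$. By Łojasiewicz's inequality, it holds whenever $\mathcal A$ and $\rho$ are subanalytic. The function $\phi(s)=\exp(-s^{-\alpha})$ satisfies (1) when $\alpha<k-1$.

Counting the indices $j$ with $2^{-cj}>\phi(s)$ shows that, for $b,c>0$,
$$\sum_{j\ \mathrm{large}}[\phi^{-1}(2^{-cj})]^b<\infty\quad\Longleftrightarrow\quad\int_0^1s^{b-1}|\log\phi(s)|\,ds<\infty. \tag{2.2}$$

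Our first lemma rests on the correlation inequality used by Dembo, Kagan and Shepp (2001).

**Lemma 1.** Let $D_j$ be an event determined by the first $2^{j+1}$ terms of an i.i.d. sequence and invariant under permutations of the first $2^j$ terms. The probability that infinitely many $D_j$ occur is 0 or 1 according as $\sum P(D_j)$ converges or diverges.

**Proof.** Only divergence needs proof. If $F$ is a bounded symmetric function of $\theta_1,\ldots,\theta_n$ and $l\le n$, then
$$\operatorname{Var}E(F\mid\theta_1,\ldots,\theta_l)\le(l/n)\operatorname{Var}F.$$
Indeed, conditioning multiplies the variance of the Hoeffding component of order $q\ge1$ by $\binom lq/\binom nq\le l/n$. Apply this to $F=P(D_j\mid\theta_1,\ldots,\theta_{2^j})$. For $i<j$ we get
$$|\operatorname{Cov}(I_{D_i},I_{D_j})|\le2^{(i+1-j)/2}[P(D_i)P(D_j)]^{1/2}.$$
Hence the variance of $\sum_{j\le J}I_{D_j}$ is at most $C$ times its mean. Chebyshev's inequality completes the proof. □

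**Lemma 2.** Assume (M). Then $m^{-1/2}S_m$ converges in distribution in $C(\mathcal A)$ to a Gaussian element $\Gamma$, and $E\|S_m\|\le Cm^{1/2}$. For every $\beta<1$,
$$[S_m]_\beta=O((m\log\log m)^{1/2})\quad\text{almost surely}. \tag{2.3}$$
Under the smoothness assumption in (G$_k$)(2), (2.3) also holds for $\beta=1$, and every moment of $m^{-1/2}[S_m]_1$ is bounded in $m$.

**Proof.** Extend $X(\theta,\cdot)$ to an open ball by $\inf_{b\in\mathcal A}\{X(\theta,b)+B(\theta)|a-b|\}$. For $\max(p,2)<q<\infty$, this is a square integrable random element of the Sobolev space $W^{1,q}$, which is separable and of type 2.

In such a space, centered square integrable i.i.d. elements satisfy the central limit theorem and the bounded law of the iterated logarithm, and their sums have mean square norm $O(m)$ (Ledoux and Talagrand, 1991, Chapters 8–10). The space embeds continuously in the Hölder space of order $1-p/q$, which gives the first assertions.

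For the last assertion use $W^{2,q}$, which embeds in $C^1$. The summands are now bounded. Symmetrization and the Kahane and type 2 inequalities give the moment bounds. □

Let $\mathcal E$ be the closed linear span in $C(\mathcal A)$ of the support of $Y_1$. It is also the support of $\Gamma$, since both subspaces are annihilated by exactly the functionals of zero variance. For $\mu,\mu'\in\mathcal P^*$, we have $\Phi(\mu)=\Phi(\mu')$ if and only if $g(\mu)=g(\mu')$ for all $g\in\mathcal E$. We may therefore regard the elements of $\mathcal E$ as continuous affine functions on $\mathcal R$. They separate its points.

The next lemma uses extreme points of sections of finite codimension, as in Dubins (1962).

**Lemma 3.** Assume (M).

(a) The union of the sets $\mathcal R_k$, $k<\infty$, is dense in $\mathcal R$.

(b) Each point of $\mathcal R\setminus\mathcal R_k$ has a relatively open neighborhood $V$ and a number $\sigma>0$ with the following property. For every $y\in V$ there are orthogonal vectors $v_1,\ldots,v_{k+1}$ of length $\sigma$ such that $y\pm v_i\in\mathcal R$.

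**Proof.** Let $y\in\mathcal R$, let $W$ be a finite-dimensional subspace of $L^2(H)$, and put $T=\mathcal R\cap(y+W^\perp)$. An extreme point $e$ of $T$ satisfies $D(e)\cap W^\perp=\{0\}$, so $d(e)\le\dim W$. If $\mathcal R$ lies within distance $\delta$ of $W$, then $T$ has diameter at most $2\delta$. This proves (a).

For (b), let $3\delta$ be the distance of the given point from $\mathcal R_k$, and let $V$ be the ball of radius $\delta$ about it in $\mathcal R$. Cover $\mathcal R$ by $N$ compact convex sets $Q_i$ of diameter at most $\delta$.

Take $y\in V$ and $\dim W\le k$, and retain the sets $T\cap Q_i$ that contain an extreme point of $T$. Each is at distance at least $\delta$ from $y$. Their convex hull is compact, so it equals $T$ by the Krein–Milman theorem. Write $y=\sum t_iy_i$ as a convex combination with one point from each retained set, and choose $i$ with $t_i\ge1/N$.

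The vector $v=t_i(y_i-y)$ is orthogonal to $W$ and has length at least $\sigma=\delta/N$. Both $y+v$ and $y-v=t_iy+\sum_{l\ne i}t_ly_l$ belong to $T$. Shorten $v$ to length $\sigma$. Doing this $k+1$ times, with $W$ the span of the vectors already found, proves (b). □

We next isolate a lattice random walk inside $S_m$. The device is a multinomial version of the Bernoulli decomposition; see Aizenman, Germinet, Klein and Warzel (2009).

Let $y_0,\ldots,y_d\in\mathcal R$ be affinely independent, $d\ge1$. The vector $(Y_1(y_i)-Y_1(y_0))_{1\le i\le d}$ has a nonsingular covariance matrix. Hence there are $z_0,\ldots,z_d$ in the support of $Y_1$ such that, with $e_j=z_j-z_0$,
$$\text{the matrix }\ \big(e_j(y_i)-e_j(y_0)\big)_{1\le i,j\le d}\ \text{ is nonsingular}. \tag{2.4}$$

Take $\delta>0$ so small that the balls of radius $\delta$ about the $z_j$ are disjoint. Give $Y_i$ the label $j$ if it falls in the $j$th ball, and the label $*$ otherwise. Let $Z_{j,l}$ be the $l$th term with label $j$, omitting $*$ if it has probability zero. These arrays are independent of the sequence of labels.

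Let $\mathcal G$ be the $\sigma$-field generated by all the arrays and by the positions of the label $*$. Among the first $m$ terms, let $M_m$ count the labels other than $*$, and let $N_m\in\mathbf Z^d$ count the labels $1,\ldots,d$. For a nonnegative $\nu\in\mathbf R^d$ with $\nu_0=M_m-\sum_{j=1}^d\nu_j\ge0$, put
$$s_m(\nu)=\sum_{l\le m-M_m}Z_{*,l}+\sum_{j=0}^d\int_0^{\nu_j}Z_{j,\lceil t\rceil}\,dt.$$
Then $s_m$ is $\mathcal G$-measurable, $S_m=s_m(N_m)$, and
$$\Big\|s_m(\nu)-s_m(\nu')-\sum_{j=1}^d(\nu_j-\nu_j')e_j\Big\|\le2\delta|\nu-\nu'|_1. \tag{2.5}$$

Given $\mathcal G$, the labels other than $*$ are i.i.d. The local estimates for the multinomial distribution therefore give, for $m\ge0$ and $l\ge1$,
$$\max_\nu P(N_{m+l}=\nu\mid\mathcal G,N_m)\le C(1+M_{m+l}-M_m)^{-d/2}. \tag{2.6}$$
The right side has expectation at most $Cl^{-d/2}$. They also give, for each fixed $b$, all large $m$ and $\nu\in\mathbf Z^d$,
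$$P(N_m=\nu\mid\mathcal G)\ge c_bm^{-d/2}\quad\text{if }\ |M_m-EM_m|\le bm^{1/2}\ \text{ and }\ |\nu-EN_m|\le bm^{1/2}. \tag{2.7}$$

In finite dimensions, the directions that expose a face of dimension at least $d$ form a set of codimension at least $d$ (Anderson and Klee, 1952). The following is a quantitative counterpart for $S_m$.

**Lemma 4.** Assume (M). Let $V$ be as in Lemma 3(b), and let $f(g)=\max_{\mathcal R}g-\sup_Vg$. For all $m\ge1$, $r\ge1$ and $g\in\mathcal E$,
$$P\{f(S_m+g)\le r\}\le C(rm^{-1/2})^{k+1},$$
where $C$ does not depend on $r$ or $g$.

**Proof.** Put $d=k+1$ and $h=S_m+g$. Let $\mathcal T$ be the set of tuples $(y_0,\ldots,y_d)$ in $\mathcal R$ whose differences $y_i-y_0$ are orthogonal and of length $\sigma$. It is compact.

If $f(h)\le r$, some $y\in V$ has $h(y)\ge\max_{\mathcal R}h-2r$. Then
$$h(y+v_i)=2h(y)-h(y-v_i)\ge\max_{\mathcal R}h-4r.$$
Thus some tuple in $\mathcal T$ consists of points at which $h$ is within $4r$ of its maximum over $\mathcal R$. By compactness, it suffices to find for each tuple in $\mathcal T$ neighborhoods $U_0,\ldots,U_d$ of its points in $\mathcal R$, independent of $m,r,g$, such that
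$$P\Big\{\max_i\big|\sup_{U_i}h-\sup_{U_0}h\big|\le4r\Big\}\le C(rm^{-1/2})^d. \tag{2.8}$$

Choose the $e_j$ for this tuple. By (2.4), there is a $\kappa>0$ with
$$\max_i\Big|\sum_jt_j[e_j(y_i)-e_j(y_0)]\Big|\ge\kappa|t|_1\quad\text{for all }t\in\mathbf R^d.$$
Take $\delta\le\kappa/12$ in the decomposition. Choose $U_i$ so that $|e_j-e_j(y_i)|\le\delta$ on $U_i$ for all $j$. By (2.5), on $U_i$ the function $s_m(\nu)-s_m(\nu')$ differs from the constant $\sum_j(\nu_j-\nu_j')e_j(y_i)$ by at most $3\delta|\nu-\nu'|_1$. Hence
$$F_i(\nu)=\sup_{U_i}(s_m(\nu)+g)-\sup_{U_0}(s_m(\nu)+g)$$
satisfies $\max_i|F_i(\nu)-F_i(\nu')|\ge\kappa|\nu-\nu'|_1/2$. At most $Cr^d$ lattice points can therefore satisfy $\max_i|F_i(\nu)|\le4r$. Now (2.8) follows from (2.6). □

**Lemma 5.** Assume (M) and (G$_k$). If $\eta_m\ge0$ is nonincreasing and $\sum m^{-1}\eta_m^{k-1}<\infty$, then $\mathcal L_\omega\subset\mathcal R_k$ for almost all $\omega$.

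**Proof.** In case (1) of (G$_k$), choose $\beta<1$ with $\beta(k-1)>k-1-\delta$. In case (2), put $\beta=1$. Let $a\mapsto a'$ be a Borel choice of a nearest point in $\mathcal A^*$, and let $\mu'$ be the image of $\mu$ under this map.

Let $n=2^j\le m<2n$ and $t_n=\phi^{-1}(n^{-1/3})$. With $s=|a-a'|$,
$$S_m(a)-m\Delta(a)-S_m(a')\le[S_m]_\beta s^\beta-m\phi(s).$$
By (2.3), almost surely for large $m$ the right side is negative for every $a$ with $s>t_n$. Hence
$$S_m(\mu)-m\Delta(\mu)\le S_m(\mu')+[S_m]_\beta t_n^\beta\quad\text{for all }\mu\in\mathcal P. \tag{2.9}$$

Define a seminorm $\Lambda$ and numbers $\gamma_j$ by
$$\begin{aligned}\Lambda&=0,&\gamma_j&=2\eta_n+n^{-1/2}+t_n^\beta\log j&&\text{in case (1)},\\ \Lambda&=[\,\cdot\,]_1,&\gamma_j&=2\eta_n+n^{-1/2}+t_n&&\text{in case (2)}.\end{aligned}$$
Then $\sum\gamma_j^{k-1}<\infty$. In case (2) this follows from (2.2). In case (1), (2.2) and monotonicity give $t_n=O(j^{-1/(k-1-\delta)})$, which suffices by the choice of $\beta$.

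Let $\mu_m$ be $\varepsilon_m$-optimal. Since $\Delta(\mu_m)\le\varepsilon_m+2\|S_m\|/m\to0$, we have $\Phi(\mu_m)-\Phi(\mu_m')\to0$. In particular $\mathcal L_\omega\subset\mathcal R$. Let $V$ and $f$ be as in Lemma 4. If $\mathcal L_\omega$ meets $V$, then (2.9) shows that
$$f(S_m)\le\gamma_j\,(n^{1/2}+\Lambda(S_m)) \tag{2.10}$$
for infinitely many $m$. Countably many such sets $V$ cover $\mathcal R\setminus\mathcal R_k$. It remains to show that, almost surely, (2.10) holds only finitely often.

Fix a large $j$ and write $\gamma=\gamma_j\le1$. For fixed $b\ge1$ and $n\le m\le3n$, we claim that
$$P\{f(S_m)\le b\gamma(n^{1/2}+\Lambda(S_m))\}\le C_b\gamma^{k+1}. \tag{2.11}$$
Split $S_m=S'+S''$ into independent sums of $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ terms. On the event in (2.11), the inequality remains true with $\Lambda(S_m)$ replaced by one of $2\Lambda(S')$ and $2\Lambda(S'')$. Condition on the sum appearing in this bound, and apply Lemma 4 to the other sum. The moment bounds of Lemma 2 then give (2.11).

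Let $\tau$ be the first $m\in[n,2n)$ satisfying (2.10), with $\tau=\infty$ if there is none. By Lemma 2 there is a constant $C_1$ such that, given the past at a finite $\tau$, for each integer $0\le l\le\gamma^2n$ the inequality
$$\|S_{\tau+l}-S_\tau\|+\Lambda(S_{\tau+l}-S_\tau)\le C_1\gamma n^{1/2}$$
has probability at least $1/2$. It implies the event in (2.11) at time $\tau+l$, with $b=1+3C_1$. Counting such times in $[n,3n]$ gives
$$\tfrac12\gamma^2n\,P(\tau<\infty)\le Cn\gamma^{k+1}.$$
Thus $P(\tau<\infty)\le C\gamma_j^{k-1}$, and the Borel–Cantelli lemma applies. □

The matching lower estimate needs no growth condition.

**Lemma 6.** Assume (M). Let $y\in\mathcal R$ have $d=d(y)<\infty$, and let $V$ be an open neighborhood of $y$ in $L^2(H)$. There are positive constants $c,r_0,n_0$ with the following property.

Let $n\ge n_0$ and $r_0\le r\le n^{1/2}$. Let $I$ be a set of integers in $[n,2n)$, and for $m\in I$ let $\psi_m\in C(\mathcal A)$ be nonrandom with $\|\psi_m\|\le cn^{1/2}$. Then the probability that, for some $m\in I$, the function $S_m-m\Delta+\psi_m$ has an $r$-maximizer $\mu$ with $\Phi(\mu)\in V$ is at least
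$$\frac{c|I|}{n}\times\begin{cases}(\log n)^{-1},&d\le2,\\ (rn^{-1/2})^{d-2},&d\ge3.\end{cases} \tag{2.12}$$
If $d=0$, then also, for each $m\ge n_0$, with probability at least $c$ every maximizer of $S_m-m\Delta$ has its image in $V$.

**Proof.** *Step 1: a section in which $y$ is extreme.* Choose a basis $v_1,\ldots,v_d$ of $D(y)$ with $y\pm v_i\in\mathcal R$. Choose the $e_j$ in (2.4) for the points $y,y+v_1,\ldots,y+v_d$, and put $\pi=(e_1,\ldots,e_d)$. The linear part of $\pi$ maps $D(y)$ bijectively onto $\mathbf R^d$. Hence $\pi(\mathcal R)$ contains a closed ball of some radius $\sigma>0$ about $\pi(y)$, and $y$ is an extreme point of
$$T=\{y'\in\mathcal R:\pi(y')=\pi(y)\}.$$
When $d=0$, there is no $\pi$ and $T=\mathcal R$.

By Milman's theorem, $y$ is outside the closed convex hull of $T\setminus V$. Embed $\mathcal R$ in the dual of $\mathcal E$ with the weak-star topology and apply the separation theorem. We obtain $g_0\in\mathcal E$ and $\tau>0$ such that every $y'\in T$ with $g_0(y')\ge g_0(y)-2\tau$ belongs to $V$. Put $C_0=\|g_0\|+\tau$.

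For all large $m$, the following holds whenever $\|g-g_0\|\le\tau$ and $t\in\mathbf R^d$:
$$\text{if $\mu$ maximizes }g+t\cdot\pi-m^{1/2}\Delta\text{ and }\pi(\mu)=\pi(y),\ \text{ then }\Phi(\mu)\in V. \tag{2.13}$$
Indeed, comparing $\mu$ with a member of $\mathcal P^*$ representing $y$ gives $g_0(\mu)\ge g_0(y)-2\tau$ and $\Delta(\mu)\le2C_0m^{-1/2}$. A weak limit of counterexamples to (2.13) would therefore contradict the choice of $g_0$.

We require $c\le\tau/3$. Since $g_0$ is in the support of $\Gamma$,
$$\liminf_mP\{\|m^{-1/2}S_m-g_0\|<\tau/3\}>0. \tag{2.14}$$
For $d=0$, both assertions follow from (2.13) and (2.14). Assume from now on that $d\ge1$.

*Step 2: a favorable value of the counts.* Let $R>2C_0/\sigma$, and use the decomposition with $2\delta d^{1/2}R\le\tau/3$. Let $\Omega_m$ be the intersection of the event in (2.14) with
$$\{|M_m-EM_m|\le bm^{1/2},\ |N_m-EN_m|\le bm^{1/2}\}.$$
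For $b$ large enough, $\liminf P(\Omega_m)>0$. For large $m$, all the count vectors used below lie in the domain of $s_m$.

On $\Omega_m$, (2.5) gives, for $|t|\le R$,
$$m^{-1/2}[s_m(N_m+m^{1/2}t)+\psi_m]=g_t+t\cdot\pi,\qquad\|g_t-g_0\|\le\tau,$$
with $g_t$ continuous in $t$. Let $\Psi(t)$ be the set of vectors $\pi(\mu)-\pi(y)$, where $\mu$ maximizes $g_t+t\cdot\pi-m^{1/2}\Delta$. This correspondence is bounded, has a closed graph, and has nonempty convex values.

If $|t|=R$, compare a maximizer with a member of $\mathcal P^*$ at which $\pi$ equals $\pi(y)+\sigma t/R$. This gives
$$t\cdot v\ge\sigma R-2C_0>0\quad\text{for all }v\in\Psi(t). \tag{2.15}$$
Let $Q$ be the projection onto the ball $|t|\le R$. By Kakutani's theorem, $(t,v)\mapsto\{Q(t-v)\}\times\Psi(t)$ has a fixed point in a product of two balls. If $v\ne0$ there, then $|t|=R$ and $v$ is a negative multiple of $t$, contrary to (2.15). So $0\in\Psi(t)$.

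By (2.13), at $\nu=N_m+m^{1/2}t$ the function $s_m(\nu)-m\Delta+\psi_m$ has a maximizer with image in $V$.

*Step 3: hitting the favorable value.* By (2.5), $s_m$ has a nonrandom Lipschitz constant $C_1\ge1$. Put $r_0=4C_1d^{1/2}$. Let $\Omega_m'\in\mathcal G$ be the event that $|M_m-EM_m|\le bm^{1/2}$ and that some lattice point $\nu$ has both of these properties:

- $|\nu-EN_m|\le(b+R+1)m^{1/2}$;
- $s_m(\nu)-m\Delta+\psi_m$ has an $(r_0/2)$-maximizer with image in $V$.

Rounding the point found in Step 2 shows that $\Omega_m\subset\Omega_m'$. On $\Omega_m'$, let $\nu_m$ be the first such lattice point in lexicographic order, and put
$$A_m=\Omega_m'\cap\{|N_m-\nu_m|\le r/(4C_1)\}.$$
On $A_m$ the required $r$-maximizer exists. By (2.7), $P(A_m)\ge c(rn^{-1/2})^d$.

The event $A_m$ depends only on the arrays and the first $m$ labels, so it is independent of $M_{m+l}-M_m$. Conditioning on $(\mathcal G,N_m)$ and using (2.6), we obtain
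$$P(A_m\cap A_{m+l})\le P(A_m)\min(1,Cr^dl^{-d/2}).$$
If $I$ is not empty, the count $J=\sum_{m\in I}I_{A_m}$ therefore satisfies
$$P(J>0)\ge\frac{(EJ)^2}{EJ^2}\ge\frac{c|I|(rn^{-1/2})^d}{1+2\sum_{l<n}\min(1,Cr^dl^{-d/2})}.$$
For $d\ge3$, the denominator is at most $Cr^2$. For $d=1,2$ it suffices to take $r=r_0$, and the denominator is at most $Cn^{1/2}$ and $C\log n$, respectively. This proves (2.12). □

## 3. Limit points of Monte Carlo approximations

We first consider exact minimization. The results hold however ties in the choice of $a_m$ are broken.

**Theorem 1.** Assume (M). Then $\mathcal R_0\subset\Phi(\mathcal A_\omega)$ for almost all $\omega$. If (G$_k$) also holds, then for almost all $\omega$,
$$\mathcal R_0\subset\Phi(\mathcal A_\omega)\subset\mathcal R_k. \tag{3.1}$$
In particular, under power growth (3.1) holds with $k=2$.

**Proof.** Since $\mathcal A$ is compact, $\Phi(\mathcal A_\omega)$ is the limit set of $\{\Phi(a_m)\}$. The second inclusion follows from Lemma 5 with $\varepsilon_m=0$.

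Let $V$ be an open set containing an extreme point of $\mathcal R$. Let $D_j$ be the event that every minimizer of $\rho_{2^j}$ has its image in $V$. By Lemma 6, $\liminf P(D_j)>0$. By Lemma 1, infinitely many $D_j$ occur almost surely. Letting $V$ run through a countable base proves the first inclusion. □

For the usual estimation losses, this turns (1.1) into an equality.

**Corollary 1.** Assume (M).

(a) Unless all Bayesian actions have the same loss $P_x$-almost everywhere, $\{a_m\}$ fails to converge for almost all $\omega$.

(b) Suppose that $\mathcal A\subset\Theta$, that $L$ is jointly continuous and vanishes exactly when $\theta=a$, and that $\mathcal A^*$ lies in the support of $P_x$. Then $\mathcal A_\omega=\mathcal A^*$ for almost all $\omega$.

**Proof.** In (a), $\mathcal R$ has at least two extreme points. In (b), let $a\in\mathcal A^*$ and suppose that $\Phi(\mu)=\Phi(a)$. By continuity, $L(\cdot,\mu)=L(\cdot,a)$ on the support of $P_x$. Evaluation at $\theta=a$ shows that $\mu$ is the point mass at $a$. Hence $\Phi$ is one-to-one on $\mathcal A^*$, and each $\Phi(a)$ is extreme. □

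In general, (3.1) does not determine $\mathcal A_\omega$. The next theorem shows that the integral test is sharp. It also shows that, for a polytope, nothing beyond (3.1) can be deduced from $\mathcal R$ and $\phi$.

**Theorem 2.** Let $\phi$ be convex on $[0,\infty)$, with $\phi(0)=0$ and $0<\phi(s)\le s^2/2$ for $s>0$. Let $k\ge2$ be the least integer such that
$$\int_0^1s^{k-2}|\log\phi(s)|\,ds<\infty,$$
with $k=\infty$ if there is none. Let $K$ be a nonempty compact convex subset of the unit ball of $\mathbf R^{p-1}$. Suppose that either

(a) $F=K_k$, or

(b) $K$ is a polytope and $F$ is any closed set with $K_0\subset F\subset K_k$.

Then there is a decision problem satisfying (M) and (2.1), with $Y$ linear in $a$ with bounded coefficients, such that $\mathcal A^*=K\times\{0\}$, $\Phi$ is affine and one-to-one on $\mathcal A^*$, and
$$\mathcal A_\omega=F\times\{0\}\quad\text{for almost all }\omega.$$
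In case (a) the action space and the loss are convex, and the loss is analytic if $\phi(s)=s^2/2$.

**Proof.** Write $a=(u,s)$ and $\theta=(\zeta,\xi)$, where $s$ and $\xi$ are real. Let $P_x=H$ be uniform on $[-1,1]^p$, with $w=1$. Take $\mathcal A=K\times[0,1]$ in case (a), and $\mathcal A=(K\times\{0\})\cup(F\times[0,1])$ in case (b). Put $h(u)=1-|u|^2/2$ and
$$L(\theta,a)=p-\zeta\cdot u-\xi s+h(u)\,\phi(s/h(u)).$$

Then $Y(\theta,a)=\theta\cdot a$. Also $\Delta(a)=h\phi(s/h)\ge\phi(s)$, because $\phi$ is convex and $1/2\le h\le1$. Let $\phi^*(t)=\sup_{s\ge0}[ts-\phi(s)]\ge0$. The formula $h\phi(s/h)=\sup_t[ts-h(u)\phi^*(t)]$ shows that $L$ is convex on $K\times[0,1]$. It remains to identify $\mathcal A_\omega$.

Let $\Sigma_m=\sum_{i\le m}\zeta_i$, let $\bar\xi_m$ be the mean of $\xi_1,\ldots,\xi_m$, and put $\lambda_m=m\phi^*(\bar\xi_m)$. Eventually $\bar\xi_m<\phi(1)$, so the supremum defining $\phi^*(\bar\xi_m)$ is attained in $[0,1]$. Maximizing $S_m-m\Delta$ over $s\in[0,1]$ then gives
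$$\Sigma_m\cdot u+\lambda_mh(u). \tag{3.2}$$

Write $u_m$ for the first component of $a_m$. In case (a), $u_m$ maximizes (3.2) over $K$, and $\mathcal A_\omega\subset F\times\{0\}$ by Theorem 1, or by consistency if $k=\infty$.

In case (b), $u_m$ lies in $F$ and maximizes (3.2) over $F$. Indeed, if $\lambda_m>0$, a vertex maximizing $\Sigma_m\cdot u$ does strictly better than every point outside $F$. If $\lambda_m=0$, then $u_m$ is almost surely a vertex, since $\Sigma_m$ has a density. Again $\mathcal A_\omega\subset F\times\{0\}$.

For the reverse inclusion, fix $u^0\in F$ with $d=d(u^0)$ finite and at most $k$. Such points are dense in $F$. For small $t>0$,
$$\tfrac14\,t\,\phi^{-1}(t^2)\le\phi^*(t)\le t\,\phi^{-1}(t). \tag{3.3}$$
The lower bound follows by taking $s=\phi^{-1}(t^2)\ge2^{1/2}t$. The upper bound holds because a maximizing $s$ satisfies $\phi(s)\le ts\le t$.

Fix a small $\delta>0$ and a large $b\ge1$. For $n=2^j$ put
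$$I=\{m\in[n,2n):\ b\le m^{1/2}\bar\xi_m\le2b\},\qquad r=\tfrac14\,\delta b\,n^{1/2}\phi^{-1}(1/(2n)).$$
For large $n$ we have $E|I|\ge c_bn$ and $\delta b/4\le r\le n^{1/2}$. By (3.3), $r\le\delta\lambda_m$ and $\lambda_m=o(n^{1/2})$, uniformly for $m\in I$.

Condition on all the $\xi_i$. Apply Lemma 6 to the linear loss $p-\zeta\cdot u$ on $K$, with $\psi_m(u)=-\lambda_mu^0\cdot u$ and with $b$ so large that $\delta b/4\ge r_0$. In this problem a randomized action may be replaced by its mean.

Let $D_j$ be the event that, for some $m\in I$, the linear function $(\Sigma_m-\lambda_mu^0)\cdot u$ has an $r$-maximizer $u'\in K$ with $|u'-u^0|<\delta$. Lemma 6 gives $P(D_j)\ge c/j$ if $d\le2$, and
$$P(D_j)\ge c[\phi^{-1}(2^{-j-1})]^{d-2}\quad\text{if }d\ge3.$$
By (2.2) and the minimality of $k$, $\sum P(D_j)=\infty$. By Lemma 1, infinitely many $D_j$ occur almost surely.

Up to a constant, (3.2) equals
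$$(\Sigma_m-\lambda_mu^0)\cdot u-\lambda_m|u-u^0|^2/2.$$
In case (a), comparing $u_m$ with $u'$ gives $|u_m-u^0|^2\le2\delta+\delta^2$. In case (b), $2u'-u^0\in K$ when $\delta$ is small, because $K$ is a polytope. So $u^0$ itself is a $2r$-maximizer of the linear function, and comparing $u_m$ with $u^0$ gives $|u_m-u^0|^2\le4\delta$.

Letting $\delta\to0$ along a sequence, and letting $u^0$ range over a countable dense set, completes the proof. □

## 4. Limit points under inexact minimization

In computation, $\rho_m$ is minimized only up to a tolerance. When randomized actions are allowed, the limit set can then be identified exactly.

**Theorem 3.** Assume (M). Suppose that $m\varepsilon_m\to\infty$ and that $\eta_m=m^{1/2}\varepsilon_m$ is nonincreasing. Let $k\ge2$ be the least integer such that
$$\sum_m m^{-1}\eta_m^{k-1}<\infty,$$
with $k=\infty$ if there is none. If $k<\infty$, assume also (G$_k$). Then
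$$\mathcal L_\omega=\mathcal R_k\quad\text{for almost all }\omega.$$

**Remark.** The answer is the same for every $H$ satisfying the hypotheses. The inclusion $\mathcal R_k\subset\mathcal L_\omega$ does not use (G$_k$).

**Proof.** For $k<\infty$, Lemma 5 gives $\mathcal L_\omega\subset\mathcal R_k$. For $k=\infty$, this inclusion follows from $\Delta(\mu_m)\le\varepsilon_m+2\|S_m\|/m\to0$.

Conversely, let $V$ be an open set containing a point $y\in\mathcal R$ with $d=d(y)$ finite and at most $k$. For $n=2^j$, let $D_j$ be the event that, for some $m\in[n,2n)$, an $\varepsilon_m$-optimal action has its image in $V$. Apply Lemma 6 with $I=[n,2n)$, $\psi_m=0$ and
$$r=n^{1/2}\min(1,\eta_{2n}).$$
Here $r\to\infty$, and $r\le m\varepsilon_m$ on $I$. We get $P(D_j)\ge c/j$ if $d\le2$, and $P(D_j)\ge c\min(1,\eta_{2n})^{d-2}$ if $d\ge3$.

By the minimality of $k$, $\sum P(D_j)=\infty$. By Lemma 1, infinitely many $D_j$ occur almost surely. Letting $V$ run through a countable base shows that $\mathcal L_\omega$ contains every such $y$. Since $\mathcal L_\omega$ is closed, the result follows, using Lemma 3(a) when $k=\infty$. □

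**Corollary 2.** Under the conditions of Theorem 3, suppose that $k<\infty$ and that $\Phi$ is one-to-one on $\mathcal P^*$. For almost all $\omega$, the weak limit points of $\varepsilon_m$-optimal randomized actions are exactly the distributions supported by at most $k+1$ points of $\mathcal A^*$.

**Proof.** Here $d(\Phi(\mu))+1$ is the number of support points of $\mu$, both being infinite when the support is infinite. The distributions with at most $k+1$ support points form a closed set. □

**Remark.** Let $\lambda$ be a distribution on $\mathcal A$ giving mass at least $cs^q$, for some $q$, to every ball of radius $s\le1$ centered in $\mathcal A$. Let $d\mu_m\propto e^{-m\rho_m}d\lambda$. The Gibbs variational identity and integration over a ball of radius $1/m$ about $a_m$ give
$$m\rho_m(\mu_m)\le-\log\int e^{-m\rho_m}d\lambda\le m\min\rho_m+O(\log m)\quad\text{almost surely}.$$
Thus $\mu_m$ is eventually $m^{-3/4}$-optimal. Under (M), power growth and injectivity of $\Phi$ on $\mathcal P^*$, every limit point of $\mu_m$ is supported by at most three points. When $X$ is a negative log likelihood, this refines, under these conditions, the theorem of Berk (1966) on posterior distributions in an incorrect model.

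For convex losses, randomization is unnecessary. The same limit set is also produced by a single sequence of penalized minimizers.

**Theorem 4.** Assume the conditions of Theorem 3 and that $\eta_m\to0$. Suppose that $\mathcal A$ and $L(\theta,\cdot)$ are convex and that $\Phi$ is one-to-one on $\mathcal A^*$. For almost all $\omega$, each of the following equals the closed $k$-skeleton of $\mathcal A^*$:

(a) the set of limit points of nonrandomized $\varepsilon_m$-optimal actions;

(b) the set of limit points of the minimizer $b_m$ of $\rho_m(a)+\varepsilon_m|a|^2$.

**Proof.** Write $\bar\mu$ for the mean of $\mu$. By convexity, $X(\theta,\bar\mu)\le X(\theta,\mu)$. If $\mu\in\mathcal P^*$, integration shows that equality holds almost everywhere. Hence $\Phi$ is an affine homeomorphism of $\mathcal A^*$ onto $\mathcal R$. By compactness of $\mathcal P$, if $\Phi(\mu)\to\Phi(a^0)$ with $a^0\in\mathcal A^*$, then $\bar\mu\to a^0$. The mean of an $\varepsilon_m$-optimal action is $\varepsilon_m$-optimal, so (a) follows from Theorem 3.

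The action $b_m$ is $C\varepsilon_m$-optimal, which gives one inclusion in (b). For the other, let $a^0$ lie in a face of $\mathcal A^*$ of dimension at most $k$, and fix $\delta>0$. Repeat the second part of the proof of Theorem 3 with
$$\psi_m(a)=-2m\varepsilon_m\,a^0\cdot a,\qquad r=\delta n^{1/2}\eta_{2n}.$$
This is permitted because $\|\psi_m\|=o(m^{1/2})$. Almost surely, for infinitely many $m$, the concave function $J_m=S_m-m\Delta+\psi_m$ has a $\delta m\varepsilon_m$-maximizer $\bar\mu$ within distance $\delta$ of $a^0$.

Since $b_m$ maximizes $J_m(a)-m\varepsilon_m|a-a^0|^2$, we have $|b_m-a^0|^2\le\delta+\delta^2$ for these $m$. Countably many choices of $a^0$ and $\delta$ finish the proof. □

Without convexity, a nonrandomized action with image in $\mathcal R_k$ need not be a limit point of nonrandomized actions. For example, take the loss $2\sqrt2-\theta\cdot a$, with $\theta$ uniform on $[-1,1]^4$. Let $\mathcal A$ consist of $\mathbb S^2\times\{-1,1\}$ and the point $(1,0,0,0)$, which is the midpoint of an edge of the convex hull. This point can be $m^{-3/4}$-optimal only when the last three coordinates of $\sum_{i\le m}\theta_i$ are $O(m^{2/5})$. By the Dvoretzky–Erdős test, that happens only finitely often.

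In such problems the face dimension is replaced by a hitting probability. Let $W_t$ be the Brownian motion in $C(\mathcal A^*)$ for which $W_1$ has the law of $\Gamma$ restricted to $\mathcal A^*$. For a relatively open $V\subset\mathcal A^*$, put
$$f_V(g)=\max_{\mathcal A^*}g-\sup_Vg,\qquad c_V(s)=P\Big\{\min_{1\le t\le2}f_V(W_t)\le s\Big\}.$$

**Theorem 5.** Assume power growth and (M) with $B$ bounded. Let $\varepsilon_m=m^{-1/2}(\log m)^{-1/\alpha}$, $\alpha>0$. For almost all $\omega$, the limit points of nonrandomized $\varepsilon_m$-optimal actions are exactly those $a\in\mathcal A^*$ for which
$$\int_0^1c_V(s)\,s^{-1-\alpha}\,ds=\infty\quad\text{for every relatively open }V\ni a. \tag{4.1}$$

**Proof.** The class $\{X(\cdot,a):a\in\mathcal A^*\}$ is uniformly bounded and pointwise measurable, and has polynomial uniform covering numbers. For such a class, Berthet and Mason (2006, Theorem 1) couple $S_m$ with sums of independent copies of $\Gamma$, with uniform error $O(m^{1/2-\tau})$ almost surely for some $\tau\in(0,1/2)$. Interpolating by Brownian bridges, we may assume that
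$$\sup_{\mathcal A^*}|S_{\lfloor t\rfloor}-W_t|=O(t^{1/2-\tau}).$$
Under power growth, the last term in (2.9) has the same form, with a possibly smaller $\tau$. Both errors are $o(m\varepsilon_m)$.

For $b>0$, let $D_j(b)$ be the event that $f_V(W_t)\le b\,2^{j/2}j^{-1/\alpha}$ for some $t\in[2^j,2^{j+1}]$. By scaling, its probability is $c_V(bj^{-1/\alpha})$. Since $c_V$ is monotone, these probabilities have an infinite sum exactly when the integral in (4.1) diverges, whatever the value of $b$. Lemma 1 applies, with the increment paths of $W$ over unit intervals as the i.i.d. sequence.

Suppose that the integral diverges. Taking $b$ small gives $f_V(S_m)<m\varepsilon_m/2$ infinitely often. By (2.9), $V$ then contains an $\varepsilon_m$-optimal action infinitely often.

Suppose that the integral converges. Taking $b$ large gives $f_V(S_m)>2m\varepsilon_m$ for all large $m$. By (2.9), the nearest point $a'$ of an $\varepsilon_m$-optimal action is then outside $V$, so $V$ contains no limit point.

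A countable base of $\mathcal A^*$ completes the proof. □
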